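# When Can Reward Prediction Solve Contextual Goal-Oriented Problems?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Contextual Goal-Oriented (CGO) problem can be attacked by fitting a reward model to positive goal examples and passing it to a planner. We determine how well this can work, over all reward models. With $n$ candidate goal sets and effective sample size $m$, the joint method CODA has regret $O(\ln n/m)$ when the dynamics are known. For large $n$, we prove that one planner call has minimax regret $\Theta(\min\{1,\sqrt{\mathfrak s\ln n/m}\})$, where $\mathfrak s\ge4$ is the star number of the shapes that goal sets can take. So reward prediction loses a square root on boxes and fails on discs. If $\mathfrak s$ is finite, logarithmically many refits recover the rate of CODA up to a factor $O(\mathfrak s\ln^2m)$, but no fixed number does. For unrestricted shapes, $k$ calls have minimax regret $\Theta(\min\{1,\ln n/(k\ln(1+m/k))\})$.

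## 1 Introduction

In a CGO problem, an agent receives a context and must reach any state in the goal set that the context describes. A robot told to "wait near the loading dock" may go anywhere in a region that it has never been shown in full. Fan et al. [1] formalized the offline version, where the learner has unlabeled transitions and a list of context-goal examples, all positive. Their method, CODA, adds a fictitious action that ends the episode at a goal example, and it provably learns without negative examples.

The obvious alternative is *reward prediction*: fit a reward to the examples, then run any reinforcement learning (RL) solver. Fan et al. argue that this suits positive data poorly, and the reward models they test do worse than CODA on average. It remains unclear whether the fault lies with those models or with the approach. A better model might close the gap, and so might a few rounds of inspecting the policy and refitting.

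In this work, we let the learner design arbitrary rewards and call an exact planner $k$ times. We find that **the price of reward prediction is set by the geometry of the goal sets**, through their star number $\mathfrak s$. The table gives the minimax regret for $n\ge72m^2$, with rates capped at one. CODA attains $O(\ln n/m)$ in every row.

| Goal shapes | One call | $k$ calls |
|---|---|---|
| $4\le\mathfrak s<\infty$ (boxes) | $\Theta(\sqrt{\mathfrak s\ln n/m})$ | $\tilde O\big(k(\mathfrak s\ln n/m)^{k/(k+1)}\big)$ |
| $\mathfrak s=\infty$ (discs) | $\Theta(1)$ | $\Omega(1/k)$ for $k\le m$ |
| Unrestricted | $\Theta(1)$ | $\Theta\Big(\dfrac{\ln n}{k\ln(1+m/k)}\Big)$ |

## 2 Related Work

**Learned rewards and pessimism.** PDS [2] labels transitions with one pessimistic reward. PSPI [3], MAHALO [4] and CODA+PSPI [1] instead choose a worst case separately for each policy. Particular two-stage rules are known to fail. Chen et al. [5] give a hard instance for an online algorithm that fits its reward first, and Hanneke et al. [6] show that the pointwise minimum of the consistent rewards can fail in inference-time alignment. Xu et al. [7] refit a reward against the policy it induces. To our knowledge, no earlier work gives the minimax regret over all reward models as a function of the number of refits.

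**Planning oracles.** Syed and Schapire [8] match an expert to accuracy $\epsilon$ with $O(\ln n/\epsilon^2)$ planner calls, using multiplicative weights. Our Algorithm 1 is their scheme with an amplified penalty and a large learning rate. Joshi et al. [9] obtain the rate $\ln n/m$ from correct demonstrations in contextual bandits, where no planner is involved. Klein and Young [10] prove oracle lower bounds for packing programs, without a statistical component. The weights in our Algorithm 2 borrow the idea of width reduction [11].

**Positive-only learning.** Classification from positive examples is governed by the VC dimension of the intersection closure of the class [12, 13], which is a one-sided star number. Membership queries [14] and unlabeled reference samples [15] enlarge what is learnable. In CGO, the whole class of context-to-goal maps can have star number $n$ even when every goal set is a box. Our bounds use only the star number within a context. Lemma A.1 combines a covering argument of Hanneke and Yang [16] with a minimax argument in the style of optimal design [17].

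## 3 Preliminaries

**CGO setup.** The state, action and context spaces $\mathcal S,\mathcal A,\mathcal C$ are finite, and $\mathcal X=\mathcal S\times\mathcal C$. An episode starts from $(s_0,c)\sim d_0$. The context stays fixed, and the transition kernel does not depend on it. The true goal set is $G^*\subseteq\mathcal X$. For $G\subseteq\mathcal X$, write $G_c=\{s:(s,c)\in G\}$ and $\bar G=\mathcal X\setminus G$.

Fix a discount $\gamma\in[1/2,1)$, and let $T$ be the time of the first visit to $G^*$. A policy $\pi$ has return $J(\pi)=\mathbb E[\gamma^T]$ and arrival measure $\rho^\pi(x)=\mathbb E[\gamma^T\mathbb 1(x_T=x)]$. A subscript $c$ on returns and measures denotes conditioning on the context. We write $\rho(f)=\sum_x\rho(x)f(x)$.

**Goal examples.** The learner knows a class $\mathcal G\ni G^*$ of at most $n$ goal sets. The dataset $D_{\rm goal}$ consists of $M$ independent draws from an unknown distribution $\mu$ on $G^*$. Fix $1\le\mathfrak C\le M$. A policy $\pi$ is *covered* if
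$$\rho^\pi(\bar G)\le\mathfrak C\,\mu(\bar G)\quad\text{for all }G\in\mathcal G.$$
This is the condition $\mathfrak C_{\rm goal}(\pi)\le\mathfrak C$ of [1] for indicator rewards. Put $m=M/\mathfrak C$ and $L=1+\ln n$.

Let $V$ be the set of $G\in\mathcal G$ that contain all the examples. A union bound gives $\Pr(\max_{G\in V}\mu(\bar G)>z)\le\min\{1,ne^{-Mz}\}$. Integrating over $z$, every covered $\pi$ satisfies
$$\mathbb E\max_{G\in V}\rho^\pi(\bar G)\le L/m.\tag{1}$$

**The CODA benchmark.** To isolate the role of the goal examples, we take the dynamics data to be unlimited. With exact Bellman constraints and unrestricted value and policy classes, CODA+PSPI maximizes $\min_{G\in V}J_G(\pi)$, where $J_G$ is the return for goal set $G$. Since $J_G(\pi)\ge J(\pi)-\rho^\pi(\bar G)$ and $G^*\in V$, its expected regret against any covered policy is at most $L/m$.

**Reward prediction.** The *planner* takes a reward model $r:\mathcal X\to\mathbb R$. It solves the action-augmented MDP of [1] in which real actions pay nothing and the fictitious action $a^+$ ends the episode with reward $r(x)$. Ties go to the first action in a fixed order. The planner returns the law of the optimal policy's trajectories from $d_0$. This specifies the policy wherever it goes. It also gives the *stopping measure* $\rho(x)=\mathbb E[\gamma^\tau\mathbb 1(x_\tau=x)]$, where $\tau$ is the time of $a^+$.

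**Definition 3.1.** A *$k$-call method* knows the spaces, $\gamma$, $d_0$, $\mathcal G$ and $\mathfrak C$. It sees $D_{\rm goal}$, makes $k$ adaptive planner calls, and outputs any policy $\hat\pi$. It may randomize, and it has no other access to the dynamics.

**Definition 3.2.** Let $\mathcal H$ be a family of sets, called *shapes*. A *star* of size $j$ consists of points $y_1,\dots,y_j$ and shapes $H_1,\dots,H_j$ such that $y_i\in H_{i'}$ exactly when $i\ne i'$. The *star number* $\mathfrak s\ge1$ is the supremum of the sizes of stars. An instance *has shapes in $\mathcal H$* if every $G_c$ with $G\in\mathcal G$ equals $H\cap\mathcal S$ for some $H\in\mathcal H$. States that lie in no shape are allowed.

Axis-parallel boxes in $\mathbb R^D$ have $\mathfrak s=2D$. Each point of a star must be the unique extreme point in some signed coordinate direction, and the points $\pm e_i$ attain the bound. Discs of a fixed radius, as in the Random Cells experiment of [1], have $\mathfrak s=\infty$. Place any finite number of points on a smaller circle. A disc that contains the circle and touches it at $y_i$ can be shifted slightly to lose only $y_i$.

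Let $\mathrm{Reg}_k(\mathcal H)$ be the infimum over $k$-call methods of the worst value of $\mathbb E[J(\pi)-J(\hat\pi)]$, over instances with shapes in $\mathcal H$ and covered policies $\pi$. Write $\mathrm{Reg}_k$ when the shapes are unrestricted. The symbol $\gtrsim$ hides universal constants.

## 4 Reward Prediction with Refitting

### 4.1 Penalized Rewards

For a distribution $w$ on $V$, let $p_w(x)=w\{G:x\notin G\}$. In round $t$, both of our methods choose a distribution $w_t$, set $p_t=p_{w_t}$, and submit
$$r_t=1-\lambda p_t.$$
Let $\rho_t$ be the resulting stopping measure. Let $\pi_t$ follow the planner's policy until it would take $a^+$, and act arbitrarily afterwards.

**Lemma 4.1.** For every policy $\pi$ and context $c$,
$$J_c(\pi)-J_c(\pi_t)\le\lambda\rho^\pi_c(p_t)+\big[\rho_{t,c}(\bar G^*)-\lambda\rho_{t,c}(p_t)\big].\tag{2}$$

Averaged over contexts, the first term is at most $\lambda\max_{G\in V}\rho^\pi(\bar G)$, which (1) controls for any choice of $w_t$. The methods differ in how they control the bracket.

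### 4.2 Method

> **Algorithm 1 (unrestricted shapes).** Set $\eta=\ln(1+m/k)$ and $\lambda=m/(k\eta)$. In round $t$, use $w_t(G)\propto\exp\big(\eta\sum_{i<t}\rho_i(\bar G)\big)$. Output the uniform mixture of $\pi_1,\dots,\pi_k$.

For the second method, define
$$\theta_w(G,c)=\min\{p_w(s,c):s\notin G_c\},$$
with $\min\emptyset=1$. If $G$ is the truth, this measures the weakest penalty on a non-goal in context $c$. Suppose that $\zeta=\mathfrak sL/m<1$. Let $\ell=1$ if $k=1$, and $\ell=2\ln(e/\zeta)$ otherwise. Set
$$\beta=\zeta^{1/(k+1)},\qquad\lambda=\mathfrak s\ell/\beta,\qquad\delta_t=\beta^{k-t},$$
$$h_t(z)=\frac{\delta_t}{\delta_t+\lambda z}\quad(t<k),\qquad h_k(z)=\max\{0,1-\lambda z\}.$$

> **Algorithm 2 (finite star number).** Let $\nu_1$ be the context marginal of $d_0$. For $t=1,\dots,k$:
> 1. Choose $w_t$ to minimize $\max_{G\in V}\sum_c\nu_t(c)\,h_t(\theta_w(G,c))$, and call the planner.
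> 2. Set $\phi_t(c)=h_t(\rho_{t,c}(p_t))$ if $t<k$, and $\phi_k(c)=1$.
> 3. Set $\nu_{t+1}(c)=(1-\phi_t(c))\,\nu_t(c)$.
>
> In context $c$, the output follows $\pi_t$ with probability $\phi_t(c)\prod_{i<t}(1-\phi_i(c))$.

**Interpretation.** Step 1 is a convex program. It spreads the penalty so that no consistent goal set has lightly penalized non-goals in many contexts. Step 2 accepts a policy in the contexts where it relies little on doubtful states. The next reward model is then designed for the contexts that remain.

## 5 Goal Shapes Determine the Price of Reward Prediction

We begin with a single reward model. All proofs are in Appendix A.

**Theorem 5.1 (One call).** Every shape family satisfies $\mathrm{Reg}_1(\mathcal H)\le2\sqrt{\mathfrak sL/m}$. If $4\le\mathfrak s\le\infty$ and $n\ge72m$, then
$$\mathrm{Reg}_1(\mathcal H)\gtrsim\min\Big\{1,\sqrt{\mathfrak s\ln(n/m)/m}\Big\}.$$

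**Interpretation.** The rates match for $n\ge72m^2$. On boxes, reward prediction does learn from positive data, but it needs order $\epsilon^{-2}$ examples for regret $\epsilon$, where CODA needs order $\epsilon^{-1}$. On discs, every reward model needs $\Omega(n)$ examples to get below a constant regret, where CODA needs $O(\ln n)$.

**Theorem 5.2 (Refitting with finite star number).** If $\zeta=\mathfrak sL/m<1$, Algorithm 2 gives
$$\mathrm{Reg}_k(\mathcal H)\le(k\ell+1)\,\zeta^{k/(k+1)}.$$
Conversely, let $B=2^{k+2}$. If $\mathfrak s\ge3$, $m\ge B^B$ and $\ln n\ge300\ln^2m$, then $\mathrm{Reg}_k(\mathcal H)\gtrsim m^{-1+1/B}$.

**Theorem 5.3 (Refitting in general).** Algorithm 1 gives
$$\mathrm{Reg}_k\le\frac{2L}{k\ln(1+m/k)}.$$
If $n\ge72m$, then for every $k\ge1$,
$$\mathrm{Reg}_k\gtrsim\min\Big\{1,\frac{\ln(n/m)}{k\ln(1+m/k)}\Big\}.$$
If also $k\le m$, every family with $\mathfrak s=\infty$ has $\mathrm{Reg}_k(\mathcal H)\ge1/(384k)$.

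**Interpretation.** The two theorems give a dichotomy. If $\mathfrak s$ is finite, $\lceil\ln(1/\zeta)\rceil$ calls achieve regret $O(\zeta\ln^2(e/\zeta))$. So regret $\epsilon$ takes $O(\ln(1/\epsilon))$ calls and $m=\tilde O(\mathfrak sL/\epsilon)$. If $\mathfrak s$ is infinite, it takes $\Omega(1/\epsilon)$ calls whenever $1/\epsilon\le m\le n/72$. For unrestricted shapes, a budget of $k$ calls makes $m$ examples worth only $k\ln(1+m/k)$.

**Remark 5.4.** The lower bounds use one-step problems and allow a call to assign any value to each absorbing state. They therefore also apply to per-step state rewards with terminal flags, as in the RP and PDS baselines of [1]. In Theorems 5.1 and 5.3, the covered comparator is an optimal policy.

### 5.1 Discussion and Limitation

For finite $\mathfrak s$ and $k\ge2$, we do not determine the exact exponent of $1/m$. It lies between $k/(k+1)$ and $1-2^{-k-2}$. The number of calls needed to come within polylogarithmic factors of CODA thus lies between $\Omega(\ln\ln m)$ and $O(\ln m)$.

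Our planner is exact, and both algorithms enumerate $\mathcal G$. The lower bounds do not cover reward models that inspect the transitions directly. They are also worst-case statements, so they do not by themselves explain the AntMaze results of [1].

## 6 Conclusion

The advantage of CODA over reward prediction persists under every choice of reward model. When the goal shapes have finite star number, a short sequence of refits removes most of it. Otherwise, the learner needs either exponentially more goal examples or a number of planner calls that grows at least as $1/\epsilon$.

## References

1. Y. Fan, J. Li, A. Swaminathan, A. Modi, C.-A. Cheng. How to solve contextual goal-oriented problems with offline datasets? NeurIPS, 2024.
2. H. Hu, Y. Yang, Q. Zhao, C. Zhang. The provable benefits of unsupervised data sharing for offline reinforcement learning. ICLR, 2023.
3. T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS, 2021.
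4. A. Li, B. Boots, C.-A. Cheng. MAHALO: Unifying offline reinforcement learning and imitation learning from observations. ICML, 2023.
5. F. Chen, Z. Jia, A. Rakhlin, T. Xie. Outcome-based online reinforcement learning: Algorithms and fundamental limits. arXiv:2505.20268.
6. S. Hanneke, H. Wang, M. Xu. Towards a theory of inference-time alignment with unknown rewards. arXiv:2608.15402.
7. Y. Xu, H. Kang, T. Suresh, Y. Wan, G. Singh. Learning a pessimistic reward model in RLHF. arXiv:2505.20556.
8. U. Syed, R. Schapire. A game-theoretic approach to apprenticeship learning. NIPS, 2007.
9. N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma, N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464.
10. P. Klein, N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. SIAM J. Comput., 2015.
11. N. Garg, J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. SIAM J. Comput., 2007.
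12. B. Natarajan. On learning Boolean functions. STOC, 1987.
13. J. Kivinen. Learning reliably and with one-sided error. Math. Systems Theory, 1995.
14. S. Hanneke, A. Mehrotra, G. Velegkas, M. Zampetakis. What is learnable in Valiant's theory of the learnable? arXiv:2605.13840.
15. J. Lee, A. Mehrotra, M. Zampetakis. Smoothed analysis of learning from positive samples. STOC, 2026.
16. S. Hanneke, L. Yang. Minimax analysis of active learning. JMLR, 2015.
17. J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.
18. A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. Inform. Comput., 1989.

## A Theoretical Analysis

### A.1 Analysis of Algorithm 1

*Proof of Lemma 4.1.* One policy available to the planner follows $\pi$ and takes $a^+$ at its first visit to $G^*$. Optimality gives
$$\rho_{t,c}(\mathcal X)-\lambda\rho_{t,c}(p_t)\ge J_c(\pi)-\lambda\rho^\pi_c(p_t).$$
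If the planner's policy stops in $G^*$, then $\pi_t$ has reached $G^*$ by that time. Hence $J_c(\pi_t)\ge\rho_{t,c}(\mathcal X)-\rho_{t,c}(\bar G^*)$. Together these give (2). ∎

*Upper bound in Theorem 5.3.* Let $W_t$ be the normalizing sum of $w_t$. On $[0,1]$, convexity gives $e^{\eta z}\le1+(e^\eta-1)z=1+\eta\lambda z$. Since $\mathbb E_{G\sim w_t}\rho_t(\bar G)=\rho_t(p_t)$, we get $W_{t+1}\le W_t\exp(\eta\lambda\rho_t(p_t))$.

Now $W_1\le n$, and $W_{k+1}\ge\exp(\eta\sum_t\rho_t(\bar G^*))$ because $G^*\in V$. Therefore
$$\sum_{t=1}^k\big[\rho_t(\bar G^*)-\lambda\rho_t(p_t)\big]\le\frac{\ln n}{\eta}.$$
Average (2) over contexts and rounds and apply (1). The expected regret is at most $\lambda L/m+\ln n/(k\eta)\le2L/(k\eta)$. ∎

### A.2 Analysis of Algorithm 2

**Lemma A.1.** Let $h$ be continuous, convex and nonincreasing on $[0,1]$. Let $\nu$ be a measure on contexts with total mass $|\nu|$. Then
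$$\min_w\max_{G\in V}\sum_c\nu(c)\,h(\theta_w(G,c))\le|\nu|\int_0^1h(z/\mathfrak s)\,dz.$$

*Proof.* Fix $w$, $c$ and $z<1$, and let $E_s=\{G\in V:s\notin G_c\}$. The set $\{G:\theta_w(G,c)\le z\}$ is the union of those $E_s$ with $w(E_s)\le z$. Take a minimal subfamily $E_{s_1},\dots,E_{s_j}$ with the same union. By minimality, each $E_{s_i}$ contains some $G^i$ that lies in no other member. The points $s_i$ and the shapes of the sections $G^i_c$ form a star, so $j\le\mathfrak s$. Thus
$$w\{G:\theta_w(G,c)\le z\}\le\mathfrak sz.$$
So for $G\sim w$, the variable $\theta_w(G,c)$ stochastically dominates the uniform law on $[0,1/\mathfrak s]$.

Define $F(w,w')=\mathbb E_{G\sim w'}\sum_c\nu(c)h(\theta_w(G,c))$. Since $h$ is nonincreasing, $F(w',w')$ is at most the claimed bound for every $w'$. The function $F$ is linear in $w'$. It is continuous and convex in $w$, because $\theta_w$ is a minimum of linear functions. The minimax theorem gives
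$$\min_w\max_{w'}F(w,w')=\max_{w'}\min_wF(w,w')\le\max_{w'}F(w',w').\qquad∎$$

*Upper bounds in Theorems 5.1 and 5.2.* For $t<k$,
$$\int_0^1h_t(z/\mathfrak s)\,dz=\frac{\delta_{t-1}}{\ell}\ln\Big(1+\frac{\ell}{\delta_{t-1}}\Big)\le\delta_{t-1}.$$
Here we used $\delta_{t-1}\ge\zeta$ and $\ell\le2/\zeta$, which give $1+\ell/\delta_{t-1}\le3/\zeta^2\le e^\ell$. For $t=k$, the integral is $\beta/(2\ell)\le\delta_{k-1}$. By Lemma A.1, in every round,
$$\sum_c\nu_t(c)\,h_t(\theta_{w_t}(G^*,c))\le\delta_{t-1}|\nu_t|.\tag{3}$$

Fix $t$ and $c$. Write $\xi=\rho_{t,c}(\bar G^*)\le1$, $b=\rho_{t,c}(p_t)$ and $\theta=\theta_{w_t}(G^*,c)$. Every non-goal in context $c$ has $p_t\ge\theta$, so $b\ge\xi\theta$. For $t<k$, it follows that
$$\phi_t\xi\le\frac{\delta_t\xi}{\delta_t+\lambda\xi\theta}\le h_t(\theta),\qquad\phi_t\lambda b=\delta_t(1-\phi_t).$$
For $t=k$, we have $\xi-\lambda b\le\xi(1-\lambda\theta)\le h_k(\theta)$.

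Multiply (2) by $\nu_t(c)\phi_t(c)$ and sum over $c$ and $t$. The left side is the regret of the output. By (3), the brackets contribute at most
$$\sum_{t<k}\big(\delta_{t-1}|\nu_t|-\delta_t|\nu_{t+1}|\big)+\delta_{k-1}|\nu_k|=\delta_0=\beta^k.$$
Since $\nu_t\phi_t\le\nu_1$, (1) bounds the expectation of the other terms by $k\lambda L/m=k\ell\beta^k$. The total is $(k\ell+1)\beta^k$. For $k=1$ this is $2\sqrt\zeta$, a bound that is trivial when $\zeta\ge1$. ∎

### A.3 Tools for the Lower Bounds

Each lower bound draws an instance at random and bounds the average regret of an arbitrary method.

**One-step instances.** Each context $c$ has its own start state $s_c$, and $d_0$ is uniform on the pairs $(s_c,c)$. All other states are absorbing. The absorbing state $\top$ is always a goal. The absorbing state $\bot$ and the start states are never goals.

A call assigns a known value $v_c(y)$ to each absorbing state $y$. The *best action* at $s_c$ is the first real action that maximizes the expected value of its outcome. We tell the method the best action and its outcome law, which together determine the planner's answer.

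**Hidden actions.** A *hidden* action is placed behind one of two adjacent labels, chosen by an independent fair coin. The other label copies the first action in the order, so it is never reported. If a hidden action is never best during a run, flipping its coin leaves the run unchanged. Hence:

> **(H)** Conditioned on a hidden action never being best, and on all randomness other than its coin, the output plays it with probability at most $1/2$.

**Marked cells.** Take $U$ *rows* of $d$ *cells* each. The cells are disjoint sets of $q$ points of $\mathcal X$. Each cell lies within one context, and all contexts contain equally many cells. Mark one uniformly random point in each cell, independently, and choose one *bad* row uniformly. Every cell point is a goal except for the marks in the bad row. The class of possible goal sets has size at most $Uq^d$.

Fix $\Delta\in(0,1]$. To draw an example, pick a uniform context. Then pick a uniform unmarked cell point of that context with probability $\Delta/\mathfrak C$, and $\top$ otherwise. Let $\sigma_c$ be the law that picks a uniform unmarked point of context $c$ with probability $\Delta$, and $\top$ otherwise. We use four facts.

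- The bad row is independent of the marks and $D_{\rm goal}$ jointly.
- Given $D_{\rm goal}$, the marks are independent, and each is uniform on the unsampled points of its cell. Indeed, all markings that avoid the sample have equal likelihood.
- The expected number of examples in cells is $\Delta m$.
- A policy whose outcome law off $\bot$ is at most $\sigma_c$ in each context has $\rho^\pi\le\mathfrak C\mu$, so it is covered.

### A.4 Lower Bound in Theorem 5.1

**Construction.** Set
$$R=\min\{\lfloor\mathfrak s/2\rfloor-1,\lfloor m\rfloor\},\quad d=\Big\lfloor\log_2\frac n{3m}\Big\rfloor,\quad u=\max\Big\{2,\Big\lceil\sqrt{\tfrac{2m}{dR}}\Big\rceil\Big\},\quad\Delta=\frac1u.$$
Split a star of size $2R+2$ into $\top$, a spare point that is not a state, and $R$ pairs. The contexts are $(i,j)\in[u]\times[d]$. Each pair in each context is a cell, and row $(i,l)$ consists of pair $l$ in the contexts $(i,\cdot)$.

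Every section omits at most one point of the pairs, so it is the trace of a shape in the star. Since $uR\le3m$, the class has size at most $uR\,2^d\le n$.

Let $(i^*,l^*)$ be the bad row. There is one *ordinary* action for each absorbing state $y$.

- If $i\ne i^*$, this action leads to $y$ with probability $\frac12-\frac\Delta{32}$, and to $\bot$ otherwise.
- If $i=i^*$, it leads to the mark of pair $l^*$, which is not a goal.

Last in the order is a hidden action that draws from $\sigma_c$ with probability $1/2$ and leads to $\bot$ otherwise. Playing it is optimal and covered. Relative to it, an ordinary action loses at least $\gamma\Delta/32$ if $i\ne i^*$, and loses $\gamma/2$ if $i=i^*$.

**The reward model cannot tell marks from unmarked points.** Fix a context $c=(i,j)$. Shift its values so that $v_c(\bot)=0$, and let $v_{\max}\ge0$ be the largest value. Call a point *high* if its value is at least $v_{\max}/2$, and *low* otherwise. Let $f$ be the fraction of the $R$ unmarked points that are low. Let $g$ be the fraction of the $R$ marks that are high.

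The only call depends on $D_{\rm goal}$ and internal randomness alone. In an unsampled cell, the mark is therefore uniform given $v_c$. For such a cell, the events "the unmarked point is low" and "the mark is high" have conditional probabilities summing to one. A cell is unsampled with probability at least $1-m/(u^2dR)\ge1/2$. Hence $\mathbb E[f+g]\ge1/2$.

**Either error conceals the optimal action.** The hidden action has value at most $\frac12v_{\max}(1-\Delta f/2)$. If $i\ne i^*$ and $f\ge1/8$, some ordinary action does at least as well. The same holds if $i=i^*$ and the mark of pair $l^*$ is high.

The bad row is independent of $v_c$ and the marks, and $\Pr(i\ne i^*)\ge1/2$. By (H), the expected regret in context $c$ is at least
$$\frac12\cdot\frac{\gamma\Delta}{64}\Pr\Big(f\ge\frac18\Big)+\frac1u\cdot\frac\gamma4\,\mathbb Eg\ \ge\ \frac\gamma{128u}\Big(\mathbb Ef-\frac18+\mathbb Eg\Big)\ \ge\ \frac{3\gamma}{1024u}.$$
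Finally, $1/u\gtrsim\min\{1,\sqrt{dR/m}\}$, where $d\gtrsim\ln(n/m)$ and $R\ge\min\{\mathfrak s/5,m/2\}$. ∎

### A.5 Lower Bounds in Theorem 5.3

**Construction for $k\le m$.** Use one context, $\Delta=1$, $q=\lceil m/k\rceil+1$, and $K=Ud\ge24k$ cells. For each cell $E$ and each cell point $y$, an ordinary action $(E,y)$ leads to the mark of $E$ or to $y$, each with probability $1/2$. These actions are ordered lexicographically. They are followed by a hidden action with outcome law $\sigma_c$, which always reaches a goal and is covered.

**A call is a scan.** Consider a simulated run in which every call is answered with the best ordinary action. Given the values $v$, scan the cell points in decreasing order of value, breaking ties by cell index, and stop at the first mark $y^*$. The answer is determined by $v$ and $y^*$.

Call a point *exposed* if it has been sampled or scanned, or if the mark of its cell has been found. Given the past, each unfound mark is uniform on the unexposed points of its cell. So whenever a scan reaches an unexposed point, that point is a mark with conditional probability at least $1/q$.

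At most $k$ marks are found, so the expected number of such steps is at most $kq$. The found marks expose at most $kq$ further points, and the sample exposes at most $m\le kq$ in expectation. The expected number of exposed points is thus at most $3kq$.

**Finding the hidden action requires a long scan.** The real and simulated runs agree until the hidden action strictly beats every ordinary action. Let $z(y)=\max v-v(y)$, with the maximum taken over cell points. At such a call, the mean of $z$ over the unmarked points is less than $z(y^*)/2$. By Markov's inequality, more than half of those points precede $y^*$ in the scan.

This exposes more than $K(q-1)/2\ge Kq/4$ points, which has probability at most $12k/K\le1/2$. By (H), the output is ordinary with probability at least $1/4$. The whole run is independent of the bad row. Hence an ordinary output ends at a non-goal with probability at least $1/(2U)$, and the expected regret is at least $\gamma/(8U)$.

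**Parameters.** Take $d=\lfloor\ln(n/(24k))/\ln q\rfloor$ and $U=\lceil24k/d\rceil$. Since $kq\le3m$ and $n\ge72m$, we have $d\ge1$ and $Uq^d\le n$. Also $\ln q\le2\ln(1+m/k)$ and $\ln(n/(24k))\ge\frac14\ln(n/m)$. The stated rate follows from $1/U\ge\frac12\min\{1,d/(24k)\}$.

If $\mathfrak s=\infty$, take instead $d=1$ and $U=24k$, and let the cell points and $\top$ form a star. Each goal set omits exactly one of its points, so the instance has shapes in $\mathcal H$. The class has size at most $72m$, and the regret is at least $\gamma/(192k)\ge1/(384k)$.

**The case $k>m$.** Here $k\ln(1+m/k)\ge m\ln2$, and the standard argument of [18] suffices. Take $U=1$, $q=2$, $d=\lfloor\log_2n\rfloor$ and $\Delta=\min\{1,d/(2m)\}$, with one cell per context. There are two actions. Action $a$ leads to the $a$-th point of the cell with probability $\Delta$, and to $\top$ otherwise.

The calls reveal nothing about the marks, and the optimal policy is covered. Each cell is unsampled with probability at least $1/2$, in which case the output picks its mark with probability $1/2$. The regret is at least $\gamma\Delta/4$. ∎

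### A.6 Lower Bound in Theorem 5.2

**Construction.** Let $\kappa=m^{1/B}\ge B\ge8$, and use $N=\lceil64m/\kappa\rceil$ contexts. The absorbing states are $\top$, $\bot$ and $y$. A star of size three supplies the sections $\{\top,y\}$ and $\{\top\}$. A context is *bad* if $y$ is not a goal in it.

The first action, the *trap*, leads to $y$. It is followed by hidden actions $A_0,\dots,A_{B-1}$. Action $A_l$ leads to $\bot$ with probability $g_l$, to $y$ with probability $z_l$, and to $\top$ otherwise, where
$$g_l=\kappa^{l-B+1}/8,\qquad z_l=(1-l/B)/\kappa.$$

Independently, each context draws a *type* $j\in\{0,\dots,B-1\}$ with probability proportional to $\kappa^{-j}$, and is then bad with probability $4g_j$. In a context of type $j$, both labels of every $A_l$ with $l<j$ copy the trap. The product $\omega=\Pr(j)\,g_j$ does not depend on $j$, and $\kappa/(10m)\le\omega\le\kappa/(8m)$.

An example has a uniform context. Its state is $y$ with probability $1/(\kappa\mathfrak C)$ and $\top$ otherwise, after which $y$ is replaced by $\top$ if the context is bad. The comparator plays $A_j$ in contexts of type $j$. It is covered because $z_j\le1/\kappa$ and every goal set contains $\top$.

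Let $\mathcal G$ consist of the goal sets with at most $d=\lceil100\ln m\rceil$ bad contexts. Then $|\mathcal G|\le(N+1)^d\le n$. The expected number of bad contexts is $4NB\omega\le33B\le d/6$, using $B\le\frac12\ln m$. A Chernoff bound gives $\Pr(G^*\notin\mathcal G)\le2^{-d}\le m^{-69}$. On that event we let the method act arbitrarily, and we subtract its probability at the end.

**Regret in one context.** Fix $c$. Condition on the method's randomness, the examples before replacement, and everything drawn for the other contexts. An action with probabilities $(g,z)$ of reaching $(\bot,y)$ has regret
$$\gamma\big[g-g_j+(z-z_j)\,\mathbb 1(c\text{ is bad})\big].$$
Whatever the output, the conditional expectation of this is at least $-2\gamma B\omega$.

With probability at least $63/64$, the pair $(y,c)$ is absent from the examples before replacement. Assume so. The run then does not depend on whether $c$ is bad. Given type $j$, the trap has expected regret $\gamma(3-4z_j)g_j\ge\gamma g_j$. Each $A_l$ with $l>j$ has expected regret at least $\gamma(\kappa-1-4/\kappa)g_j\ge\gamma g_j$.

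**Many types are never found.** Fix the label coins of $c$ as well. Call type $j$ *found* if $A_j$ is best at some call in the run where $c$ has type $j$. For a call, put $\alpha=v_c(\top)-v_c(\bot)$ and $\alpha'=v_c(\top)-v_c(y)$. The best action minimizes $\alpha g+\alpha'z$.

The sequence $l\mapsto\alpha g_l+\alpha'z_l$ is convex or concave. Its first minimizer over $l\ge j$ is therefore either $j$ or an index determined by the call alone. That index is the first global minimizer in the convex case, and $B-1$ in the concave case. Counting the trap, each call has at most two answers other than $A_j$. Across all types, there are thus at most $2^k-1$ calls at which $A_j$ can first be returned.

If $A_j$ is best and $j<B-1$, comparison with the trap and with $A_{j+1}$ gives
$$\alpha g_j<(1-z_j)\alpha',\qquad\alpha'\le\kappa B(\kappa-1)\,\alpha g_j.$$
These force $\alpha>0$ and $g_j<\alpha'/\alpha<\kappa^3g_j$. For a given call, this holds for at most three types. So at most $3(2^k-1)+1\le3B/4$ types are found.

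Averaging over the coins and using (H), we get $\sum_j\Pr(\text{output}\ne A_j\mid j)\ge B/8$. Since $\Pr(j)g_j=\omega$, the expected regret over realizable instances is at least
$$\gamma B\omega\Big(\frac{63}{64}\cdot\frac18-\frac2{64}\Big)-m^{-69}\ \gtrsim\ \frac\kappa m=m^{-1+1/B}.\qquad∎$$
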